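# Bounds on the Number of Hyperbolic Biases Needed to Represent Latent Trees with Fidelity-Independent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperbolic neural network (HNN) can embed a latent tree with fidelity $1+\varepsilon$ using a number of weights that does not depend on $\varepsilon$. We determine when the weights themselves can be independent of $\varepsilon$. The deciding resource is the number of hyperbolic biases, that is, of Möbius additions. Let $h$ be the height of the largest subdivided complete binary tree in the latent tree. With $h+1$ hyperbolic biases, one weight vector attains every fidelity as the curvature decreases, and it tolerates perturbations of order $\varepsilon$. With fewer than $h-\log_2(h+3)-2$, and for almost all edge lengths, no such vector exists. Moreover, every such architecture, however wide or deep, needs weights that are exponentially large or exponentially fine-tuned in $1/\varepsilon$. The threshold for trees with $L$ leaves is therefore $(1+o(1))\log_2L$. We also show that $\Theta(\log(N/D))$ hyperbolic biases are necessary and sufficient for fixed weights to reach limit distortion $D$ on all $N$-node trees.

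**Keywords:** Hyperbolic Neural Networks, Metric Embeddings, Strahler Number, Lower Bounds, Transseries.

**MSC (2020):** 68T07, 30L05, 05C05, 03C64.

## 1. Introduction

Every finite weighted tree embeds almost isometrically into a hyperbolic plane of sufficiently negative curvature (Sarkar, 2011). Kratsios, Hong and Sáez de Ocáriz Borde (2023) proved that an HNN can compute such an embedding from any pointcloud carrying the tree. The depth, width and parameter count of their network do not depend on the fidelity. Its weights do, since the network memorizes a new embedding for each fidelity. The strongest form of their theorem would provide one network whose fidelity is controlled by the curvature alone.

Earlier work suggests two obstacles. First, the coordinates of a tree embedding can require $\Omega(1/\varepsilon)$ bits (Sala et al., 2018), and a memorizing network stores these coordinates in its weights. Relatedly, van der Klis et al. (2026) show that a common Lorentz layer needs weights exponential in the depth of the hierarchy. Second, exponential and logarithmic maps with a common base point cancel between layers, which leaves an ordinary multi-layer perceptron (MLP); see Ganea et al. (2018) and the survey of Alvarado (2026a). A Möbius bias interrupts this cancellation. To our knowledge, it has not been shown that a representation task can require a growing number of such biases when the Euclidean layers are unrestricted.

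In this paper we show that trees do, and we find the number up to a lower-order term. The result is a sharp transition. Slightly below $h$ hyperbolic biases, the weights need $\Omega(1/\varepsilon)$ bits of precision. At $h+1$ they need only $\log_2(1/\varepsilon)+O(1)$. The obstruction also survives large distortion. With fixed weights and any fixed number of hyperbolic biases, the worst-case limit distortion on $N$-node trees is $\Theta(N)$, the same order as for embeddings into a line.

The mechanism is as follows. At curvature $-\tau^2$, two branches that separate at distance $a$ from the origin subtend an angle of about $e^{-\tau a}$. Euclidean layers can only combine exponential scales that are already present. Each hyperbolic bias creates one new scale that depends on the input. Some leaf of a generic tree needs about $h$ rationally independent scales.

Several of our tools are classical. Valuations were used to pass from degenerating hyperbolic geometry to trees by Morgan and Shalen (1984), and our count of scales is in the spirit of Abhyankar's inequality. O-minimality has been applied to sample complexity by Macintyre and Sontag (1993) and Kratsios et al. (2026). Our constructions use the path decompositions of Linial, Magen and Saks (1998) and Matoušek (1999). Alvarado (2026b) obtains ultrametric limits of hyperbolic features in a different regime, where depth and curvature diverge together.

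**Outline.** Section 2 introduces the networks, and Section 3 formalizes precision and limit distortion. Section 4 states the lower bounds and then the upper bounds. The proofs are in Section 5, and Section 6 concludes.

## 2. Networks with Hyperbolic Biases

### 2.1 The Geometry of $\mathbb H^m_\kappa$ in Normal Coordinates

Put $\tau=\sqrt{|\kappa|}$. We identify $\mathbb H^m_\kappa$ with $\mathbb R^m$ through the exponential map at the origin, so the Euclidean norm $|x|$ is the hyperbolic distance to the origin. Write $x=r\omega$ and $x'=r'\omega'$ with $r,r'\ge0$ and unit vectors $\omega,\omega'$. The zero vector is given the direction $e_1$. With $q=|\omega-\omega'|^2/4$, the law of cosines reads

$$\cosh \tau d_\kappa(x,x')=(1-q)\cosh\tau(r-r')+q\cosh\tau(r+r').\tag{1}$$

The right side lies between $E/2$ and $2E$, where $E=\max\{e^{\tau|r-r'|},qe^{\tau(r+r')}\}$. Hence

$$\Big|d_\kappa(x,x')-\big(r+r'-2\min\{r,r',a\}\big)\Big|\le\frac2\tau,\qquad a=-\frac1\tau\log\frac{|\omega-\omega'|}{2}\in[0,\infty].\tag{2}$$

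Let $\psi(r)=\sinh(\tau r)/r$ and $S(x)=\psi(|x|)x$. The map $S$ is a bijection, with inverse $X\mapsto\tau^{-1}\operatorname{arsinh}(|X|)X/|X|$. In these coordinates Möbius addition is given by

$$S(b\oplus x)=S(x)+\Big(\cosh\tau|x|+\frac{\langle S(b),S(x)\rangle}{1+\cosh\tau|b|}\Big)S(b).\tag{3}$$

The map $x\mapsto b\oplus x$ is the hyperbolic translation taking $0$ to $b$. In particular, $|b\oplus x|=d_\kappa(-b,x)\le|b|+|x|$.

### 2.2 The Network Model

**Definition 2.1 (HNNs with $k$ Hyperbolic Biases).** An *architecture* is a finite sequence of units. Each unit may read the input in $\mathbb R^n$ and the outputs of all earlier units. There are two kinds of unit.

- A *neuron* applies an activation function to an affine function of what it reads. The activation is piecewise affine with finitely many pieces, and it may be discontinuous.
- A *hyperbolic bias* forms a vector $x$ of affine functions of what it reads, in any dimension. It returns $b\oplus x$ or $x\oplus b$, where the vector $b$ does not depend on the input.

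A final affine map gives the output in $\mathbb R^d=\mathbb H^d_\kappa$. We write $k$ for the number of hyperbolic biases. The architecture may freeze some coefficients, for instance at zero. The remaining coefficients, including those of the vectors $b$, form the weight vector $\theta\in\mathbb R^P$. The resulting map is denoted by $f_{\theta,\kappa}$.

We call a network *serial* if it alternates ReLU MLPs with translations $x\mapsto b\oplus x$ of the whole hidden state.

A feed-forward layer of Ganea et al. (2018) contains one hyperbolic bias, of the form $x\oplus b$. In Kratsios et al. (2023), consecutive layers share a base point and the last base point acts by an isometry. As far as distances are concerned, their networks have $k=0$. Untying their base points adds at most two hyperbolic biases per layer.

## 3. Representing Latent Trees with Fixed Weights

A *latent tree* $\mathcal T$ is a tree with positive edge lengths whose node set is a pointcloud $V\subset\mathbb R^n$. It has $N\ge2$ nodes, $L$ leaves and path metric $d_{\mathcal T}$. We call it *generic* if its edge lengths are linearly independent over $\mathbb Q$. This holds for almost every choice of lengths.

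The *binary height* $h(\mathcal T)$ is the largest $h$ such that $\mathcal T$ contains a subdivision of the complete binary tree with $2^h$ leaves. It is an unrooted version of the Horton–Strahler number, and $h(\mathcal T)\le\log_2L$.

A map $f$ is a *$(1+\varepsilon)$-embedding* if, for all $u,v\in V$,

$$(1+\varepsilon)^{-1}d_{\mathcal T}(u,v)\le d_\kappa(f(u),f(v))\le(1+\varepsilon)\,d_{\mathcal T}(u,v).$$

**Definition 3.1 (Precision).** A pair $(\theta,\kappa)$ is an *$M$-stable $(1+\varepsilon)$-embedding* if $\|\theta\|_\infty\le M$ and $f_{\theta',\kappa}$ is a $(1+\varepsilon)$-embedding whenever $\|\theta'-\theta\|_\infty\le1/M$. The *precision* $\operatorname{Prec}(\varepsilon)$ of an architecture on $\mathcal T$ is the infimum of $\log_2M$ over all $M\ge1$ for which such a pair exists.

Thus $\operatorname{Prec}(\varepsilon)$ counts the binary digits a weight needs on each side of the binary point, when rounding errors are arbitrary. It concerns the weights only. Networks are evaluated in exact arithmetic.

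**Definition 3.2 (Limit Distortion).** For fixed $\theta$, let

$$\rho_\theta(u,v)=\lim_{\kappa\to-\infty}d_\kappa\big(f_{\theta,\kappa}(u),f_{\theta,\kappa}(v)\big).$$

The *limit distortion* is the least $D$ such that $\alpha d_{\mathcal T}\le\rho_\theta\le D\alpha d_{\mathcal T}$ for some $\alpha>0$. It is infinite if there is no such $D$.

The limit always exists, as explained in Section 5.1. The identity $\rho_\theta=d_{\mathcal T}$ means that $\theta$ attains every fidelity once the curvature is negative enough.

## 4. Representation Results

### 4.1 Lower-Bounds for HNNs with Few Hyperbolic Biases

Neither lower bound restricts the number of neurons or the dimension of any hyperbolic space involved.

**Theorem 4.1 (Too Few Hyperbolic Biases Force Exponential Fine-Tuning).** *Let $\mathcal T$ be generic. Fix an architecture with at most $k$ hyperbolic biases, where*

$$h(\mathcal T)\ge k+2+\lceil\log_2(k+3)\rceil.$$

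1. *No weight vector satisfies $\rho_\theta=d_{\mathcal T}$.*
2. *There are $c,c',\varepsilon_0>0$ such that every $M$-stable $(1+\varepsilon)$-embedding with $0<\varepsilon<\varepsilon_0$ satisfies $\log M\ge c\sqrt{|\kappa|}\ge c'/\varepsilon$. In particular, $\operatorname{Prec}(\varepsilon)=\Omega(1/\varepsilon)$.*

The constants depend on the tree and the architecture. Kratsios et al. (2023) use tangent coordinates that are $\tau$ times ours. Converting their last layer changes $M$ by a factor of at most $\tau$, so part 2 also holds in their convention.

**Theorem 4.2 (Lower-Bounds on the Limit Distortion).** *For all integers $k\ge0$ and $D\ge1$, there is a weighted tree with at most $14(k+2)3^kD$ nodes and $9(k+2)3^k$ leaves with the following property. Wherever its nodes are placed, every HNN with at most $k$ hyperbolic biases has limit distortion greater than $D$. If the bound on the number of nodes is dropped, the tree can be taken to have unit edge lengths.*

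### 4.2 Upper-Bounds on the Number of Hyperbolic Biases

**Theorem 4.3 (One Weight Vector for Every Fidelity).** *Let $\mathcal T$ be any latent tree, and put $h=h(\mathcal T)$. The following ReLU HNNs into the hyperbolic plane exist.*

1. *A network with $h+1$ hyperbolic biases, $O(1)$ layers and $O(n+N)$ weights, whose frozen coefficients are all zero, together with $\theta$ and $c,C>0$ such that*
$$\big|d_\kappa(f_{\theta',\kappa}(u),f_{\theta',\kappa}(v))-d_{\mathcal T}(u,v)\big|\le C/\tau$$
*for all $u,v\in V$, all large $\tau$, and all $\theta'$ with $\|\theta'-\theta\|_\infty\le c/\tau$. Hence $\rho_\theta=d_{\mathcal T}$ and $\operatorname{Prec}(\varepsilon)\le\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*
2. *A serial network with $2h+2$ hyperbolic biases, each of dimension at most $3$, for which $\rho_\theta=d_{\mathcal T}$.*
3. *For each $k\ge0$, a network with at most $k$ hyperbolic biases and limit distortion $O(1+N/2^k)$, with an absolute implied constant.*

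**Corollary 4.4 (The Threshold).** *For generic $\mathcal T$, let $k^\star$ be the least number of hyperbolic biases with which $\rho_\theta=d_{\mathcal T}$ is attainable. Then*

$$h(\mathcal T)-\log_2\big(h(\mathcal T)+3\big)-2\le k^\star\le h(\mathcal T)+1.$$

*The same bounds hold for the least number with which $\operatorname{Prec}(\varepsilon)=o(1/\varepsilon)$ is attainable.*

Table 1 records the worst-case consequences. In particular, once $N/D$ exceeds an absolute constant, limit distortion $D$ on all $N$-node trees costs $\Theta(\log(N/D))$ hyperbolic biases.

**Table 1.** Worst-case bounds over latent trees.

| Quantity | Lower-bound | Upper-bound |
|---|---|---|
| Biases for $\rho_\theta=d_{\mathcal T}$, with $L$ leaves | $\log_2L-\log_2\log_2L-O(1)$ | $\log_2L+1$ |
| Biases for $\operatorname{Prec}(\varepsilon)=o(1/\varepsilon)$, with $L$ leaves | $\log_2L-\log_2\log_2L-O(1)$ | $\log_2L+1$ |
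| Limit distortion, with $k$ biases and $N$ nodes | $N/(28(k+2)3^k)$ | $O(1+N/2^k)$ |

## 5. Theoretical Analysis

We deduce the lower bounds from a lemma on the branching depths a network can produce, and the upper bounds from a lemma on path decompositions. Both lemmata are proved in Section 5.3.

### 5.1 Proof of the Lower-Bounds

"Definable" means first-order definable with parameters in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. We use three published facts.

**(F1)** Every definable subset of $\mathbb R$ is a finite union of points and intervals (Wilkie, 1996). Consequently, bounded definable functions of one variable have limits at infinity, and a definable family of non-empty sets has a definable selection (van den Dries, 1998). A definable function on an interval $(0,\eta_1)$ is analytic on some interval $(0,\eta_2)$ (van den Dries and Miller, 1994).

**(F2)** The field $\mathbb T$ of logarithmic-exponential transseries is an elementary extension of $\mathbb R_{\exp}$, and it has the following structure (van den Dries, Macintyre and Marker, 1997; Aschenbrenner et al., 2017, Appendix A).

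- Its elements are Hahn series with real coefficients over an ordered group of *monomials*. Every subseries of an element of $\mathbb T$ is in $\mathbb T$.
- A series is *purely large* if all its monomials exceed $1$. The monomials are exactly the elements $e^\gamma$ with $\gamma$ purely large.
- For infinitesimal $\delta$, the elements $e^\delta$, $\log(1+\delta)$ and $(1+\delta)^p$ with $p\in\mathbb Q$ are given by their Taylor series.

**(F3)** Let $o$ be a point of a metric space, and put $(u|v)=\frac12(\rho(o,u)+\rho(o,v)-\rho(u,v))$. If $(u|v)\ge\min\{(u|w),(w|v)\}$ for all $u,v,w$, then the space embeds isometrically into an $\mathbb R$-tree (Chiswell, 2001, Chapter 2).

The map $f_{\theta,\kappa}$ is definable in $(\theta,\tau)$, and for fixed $\theta$ its values on $V$ are bounded. So the limit in Definition 3.2 exists by (F1).

By (F2), networks can also be evaluated in $\mathbb T$, where (1)–(3) remain valid. When we do this, $\tau$ is always the variable of $\mathbb T$, which is an infinite monomial. Call a monomial $\mathfrak m$ *flat* if $(\log\mathfrak m)/\tau$ is infinitesimal. The flat monomials form a convex subgroup containing $\tau$. Let $K\supset\mathbb R$ be the field of transseries whose monomials are all flat. We write $\operatorname{st}$ for the real number infinitesimally close to a finite element of $\mathbb T$.

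We now remove the neurons from the model. A *$k$-program* on $V$ consists of vectors $b_1,\dots,b_k$ and, separately for each $v\in V$, affine maps $A_{1,v},\dots,A_{k+1,v}$. It computes

$$x_i(v)=A_{i,v}\big(y_1(v),\dots,y_{i-1}(v)\big),\qquad y_i(v)=b_i\oplus x_i(v)\ \text{ or }\ x_i(v)\oplus b_i,$$

and it outputs $z(v)=A_{k+1,v}(y_1(v),\dots,y_k(v))$.

Evaluate a network with weights in $K$, and at each $v$ replace every activation by the affine piece in use. This gives a program over $K$ with the same outputs. For real weights, (F1) shows that the pieces in use are constant for large real $\tau$, so we get a real program with the same limit distances. The limit distances of a real program equal the standard parts of its distances in $\mathbb T$, because the extension is elementary.

In an $\mathbb R$-tree $Y$ with root $o$, we say that a point $\mu$ *splits* the sets $U$ and $U'$ if they lie in two different components of $Y\setminus\{\mu\}$, neither of which contains $o$.

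**Lemma 5.1 (Each Hyperbolic Bias Adds One Branching Scale).** *Suppose that the output distances of a $k$-program over $K$ are finite, and that their standard parts form a metric $\rho$ on $V$. Then $(V,\rho)$ lies isometrically in a rooted $\mathbb R$-tree $(Y,\rho,o)$, and there are $\mathbb Q$-subspaces $\Lambda_0\subseteq\Lambda_v\subset\mathbb R$, for $v\in V$, such that:*

1. *$\dim\Lambda_0\le k+1$ and $\dim(\Lambda_v/\Lambda_0)\le k$.*
2. *If $\mu$ splits $U,U'\subset V$, then $\rho(o,\mu)\in\Lambda_v$ holds for all $v\in U$ or for all $v\in U'$.*

**Proof of Theorem 4.1.**

*Step 1 – No Program over $K$ Has $\rho=d_{\mathcal T}$.*
Suppose that one does, and apply Lemma 5.1. The subtree of $Y$ spanned by $V$ is determined by the distances, so it is a copy of $\mathcal T$ with its edges filled in. By hypothesis it contains a subdivided complete binary tree $\mathcal B$ of height $k+2+\lceil\log_2(k+3)\rceil$.

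At the bottom of $\mathcal B$ are at least $k+3$ disjoint subdivided binary trees of height $k+2$. The point of $\mathcal B$ nearest to $o$ lies in at most one of them. Thus at least $k+2$ of them are reached from $o$ through their top node.

Fix one of these. Each of its branch nodes $\mu$ splits the leaves of its two child subtrees. Starting at the top, always descend into a child all of whose leaves $v$ satisfy $\rho(o,\mu)\in\Lambda_v$. We reach a leaf $v$ for which $\Lambda_v$ contains the distances from $o$ to $k+2$ successive branch nodes. Their $k+1$ successive differences are lengths of edge-disjoint paths of $\mathcal T$. Since $\dim(\Lambda_v/\Lambda_0)\le k$, a non-trivial rational combination of these lengths lies in $\Lambda_0$.

The $k+2$ subtrees give $k+2$ elements of $\Lambda_0$, built from disjoint sets of edges. They are linearly independent because $\mathcal T$ is generic. This contradicts $\dim\Lambda_0\le k+1$, and part 1 follows.

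*Step 2 – Stable Weights Can Be Rounded into $K$.*
For real $\tau>0$, let $\delta(\tau)$ be the infimum of those $\delta\in(0,1]$ for which there is an $e^{\delta\tau}$-stable $(1+\delta)$-embedding at curvature $-\tau^2$. Put $\delta(\tau)=1$ if there is none. This function is definable, so it has a limit at infinity.

Suppose that the limit is zero. By (F2), there are an infinitesimal $\delta>0$ and a vector $\theta\in\mathbb T^P$ giving an $M$-stable $(1+\delta)$-embedding, with $M=e^{\delta\tau}$. The leading monomials of $M$ and $1/M$ are flat.

Delete from $\theta$ every term whose monomial is smaller than all flat monomials, and call the result $\theta'$. Then $\|\theta'-\theta\|_\infty<1/M$. Also $\theta'\in K^P$, because $\|\theta\|_\infty\le M$. By stability, $\theta'$ gives a $(1+\delta)$-embedding, so its program has $\rho=d_{\mathcal T}$. This contradicts Step 1.

Hence there is $c>0$ with $\delta(\tau)>c$ for all large $\tau$. For such $\tau$, every $M$-stable $(1+\varepsilon)$-embedding with $\varepsilon\le c$ has $M>e^{c\tau}$.

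*Step 3 – High Fidelity Forces High Curvature.*
Take a node of degree at least three. Seen from its image, the images of two of its neighbours $u,u'$ subtend an angle of at most $2\pi/3$, so $q\le3/4$. Let $r,r'$ be the distances to these two images, and put $t=\min\{r,r',1/\tau\}$.

The points at distance $t$ along the two geodesics are at some distance $\lambda$ from each other. By (1), $\sinh(\tau\lambda/2)\le\frac{\sqrt3}{2}\sinh\tau t$. Since $\sinh'\le\cosh1$ on $[0,1]$, this gives $\lambda\le2t-t/6$. Therefore

$$\frac{d_{\mathcal T}(u,u')}{1+\varepsilon}\le r+r'-\frac t6\le(1+\varepsilon)d_{\mathcal T}(u,u')-\frac t6,$$

and so $t\le12\varepsilon\operatorname{diam}\mathcal T$. For small $\varepsilon$, both $r$ and $r'$ exceed this bound. Thus $\tau\ge1/(12\varepsilon\operatorname{diam}\mathcal T)$. Together with Step 2, this proves part 2. ∎

**Proof of Theorem 4.2.**

*Step 1 – The Tree.*
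Fix $0<\eta\le1/(16D^2)$. Let $G(0,w)$ be a single node. To form $G(j,w)$, take a *tripod*: a centre with three legs, each made of $D$ edges of length $w$. Attach a copy of $G(j-1,\eta w)$, by its centre, at each of the three tips. We call these copies the *clusters* of the tripod. The tree $G(j,w)$ has at most $\frac32D3^j$ nodes.

Let $\mathcal T_\eta$ consist of the trees $G(k+2,\eta^{i(k+2)})$, for $0\le i\le k+1$, with their centres joined in a path by unit edges. It has the stated numbers of nodes and leaves. Its abstract node set $V$ does not depend on $\eta$.

Let $\mathcal S$ be the set of metrics on $V$ that are positive multiples of limit distances of real $k$-programs. The conclusion of Lemma 5.1 is invariant under scaling, so it holds throughout $\mathcal S$. We show that, for all small $\eta$, no $\rho\in\mathcal S$ satisfies

$$d_{\mathcal T_\eta}\le\rho\le D\,d_{\mathcal T_\eta}.\tag{4}$$

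*Step 2 – Tripods Survive in $Y$.*
Assume (4). Consider a tripod with edge length $w$ and tips $t_1,t_2,t_3$. Let $\mu$ be the median of the tips in $Y$.

The segments between consecutive nodes of the path from $t_2$ to $t_3$ cover $[t_2,t_3]$, and each has length at most $Dw$. So $\mu$ is within $Dw/2$ of a node of that path. That node is at distance at least $Dw$ from $t_1$. By symmetry and (4),

$$w/2\le\rho(t_i,\mu)\le2D^2w\qquad(i=1,2,3).$$

The cluster at $t_i$ lies within distance $2D^2\eta w\le w/8$ of $t_i$. The three clusters therefore lie in three different components of $Y\setminus\{\mu\}$, and $\mu$ splits two of them.

Balls in $Y$ are convex, so the median $\mu'$ of a child tripod centred at $t_i$ also lies within $w/8$ of $t_i$. Thus

$$w/4\le\rho(\mu,\mu')\le3D^2w.\tag{5}$$

The number $\rho(\mu,\mu')$ is a semialgebraic function of $\rho|_V$. Indeed, it equals $\rho(t_j,\mu')-\rho(t_j,\mu)$ for $j\ne i$, and the distance from a point to a median is the largest of the three Gromov products based at that point.

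*Step 3 – A Rational Relation.*
In each of the $k+2$ constituent trees, descend through the clusters supplied by Lemma 5.1(2). We obtain a node $v$ and successive medians $\mu_1,\dots,\mu_{k+2}$ with $\rho(o,\mu_j)\in\Lambda_v$. Each $\mu_{j+1}$ lies in a component of $Y\setminus\{\mu_j\}$ that avoids $o$. Hence

$$\rho(\mu_j,\mu_{j+1})=\rho(o,\mu_{j+1})-\rho(o,\mu_j)\in\Lambda_v.$$

A non-trivial rational combination of these $k+1$ numbers lies in $\Lambda_0$. The $k+2$ combinations so obtained are linearly dependent. We conclude that

$$\sum_i c_i\lambda_i=0,\tag{6}$$

where the $c_i$ are rational and not all zero, and the $\lambda_i$ are distances between the medians of a tripod and of one of its children. By (5), the $\lambda_i$ are comparable to pairwise distinct powers of $\eta$. There are only countably many possible relations of this form.

*Step 4 – Uniformity over All Networks.*
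The vector $y_i(v)$ lies in the span of $b_i$ and $x_i(v)$. By induction, as $\tau$ varies, the vectors $b_i,x_i(v),y_i(v)$ of a real program stay in a subspace of dimension at most $2^i$. Likewise $z(v)$ stays in a subspace of dimension at most $2^{k+1}$.

Formulas (1) and (3) commute with linear isometric embeddings. We may therefore take every vector of the program in dimension $2^{k+1}|V|$. Such programs have a bounded number of coefficients, so $\mathcal S$ is definable.

Suppose that (4) has a solution in $\mathcal S$ for arbitrarily small $\eta$. By (F1), there is a definable family of solutions $\rho_\eta$ on an interval $(0,\eta_2)$, along which all the median distances are analytic. Some single relation (6) holds for uncountably many $\eta$, and hence on the whole interval. As $\eta\to0$, its non-zero term with the smallest power of $\eta$ dominates the others. This is a contradiction.

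Finally, take $1/\eta$ to be an integer, rescale, and subdivide into unit edges. Adding nodes cannot decrease the distortion, which proves the last assertion. ∎

### 5.2 Proof of the Upper-Bounds

Root the tree. At each node that has children, declare one child edge *heavy* and the others *light*.

**Lemma 5.2 (Implementing a Path Decomposition).** *Suppose that every path from the root contains at most $\ell$ light edges. Then parts 1 and 2 of Theorem 4.3 hold with $\ell$ in place of $h$.*

**Proof of Theorem 4.3.** Give each childless node rank $0$. Give any other node the largest rank among its children, plus one if that rank is attained more than once. By induction, a node of rank $j$ has a subdivided complete binary tree of height $j$ among its descendants, itself included. Make an edge to a child of largest rank heavy. The rank then drops along every light edge, so we may take $\ell=h(\mathcal T)$. Lemma 5.2 gives parts 1 and 2.

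For part 3, recall that every $m$-point metric embeds into the line with distortion $O(m)$ (Matoušek, 1990). If $k<2$, apply this to $V$, and interpolate the embedding along a coordinate axis with an MLP.

If $k\ge2$, put $m=\lceil N/2^{k-2}\rceil$. Let the *core* be the subtree of nodes with at least $m$ descendants, counting the node itself. It has at most $2^{k-2}$ childless nodes. The rank rule, applied within the core, therefore gives at most $k-2$ light edges on each path.

Each remaining component, together with the core node it hangs from, has at most $m$ points. Replace it by the path given by a non-contracting embedding into the line. The new tree $\mathcal T'$ on $V$ satisfies $d_{\mathcal T}\le d_{\mathcal T'}\le O(m)d_{\mathcal T}$. Leaving the core costs at most one more light edge. Now apply Lemma 5.2 to $\mathcal T'$ with $\ell=k-1$. ∎

**Proof of Corollary 4.4.** The upper bound is Theorem 4.3(1). By Theorem 4.1, either goal requires $k+2+\lceil\log_2(k+3)\rceil>h(\mathcal T)$. For $k\le h(\mathcal T)$ this gives the lower bound, which is trivial for larger $k$. ∎

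The first two lower bounds in Table 1 follow by taking $h(\mathcal T)=\lfloor\log_2L\rfloor$. The third follows from Theorem 4.2 with $D=\lfloor N/(14(k+2)3^k)\rfloor$, after padding with leaves. It is trivial if this $D$ is zero.

### 5.3 Details on the Proofs of the Lemmata

**Proof of Lemma 5.1.**

**Overview:** *We bound the group of monomials that can occur in each output. We then build the tree $Y$, and read each branching depth from a monomial of a single output.*

*Step 1 – Fields with Prescribed Monomials.*
Call $y\in\mathbb T$ *moderate* if $|y|$ is at most some flat monomial. The moderate elements form a convex subring containing $K$. Every quantity $x_i(v),y_i(v),z(v)$ is moderate, because $|b\oplus x|\le|b|+|x|$.

Write $\gamma(y)$ for the purely large part of $y$. If $y$ is moderate, then the monomials of $\gamma(y)$ lie between $1$ and a flat monomial, so $\gamma(y)\in K$.

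Let $J$ be the $\mathbb Q$-vector space of purely large elements of $K$. Let $J_0$ consist of those $\gamma\in J$ for which $\gamma/\tau$ is infinitesimal. Then $\exp J_0$ is the group of flat monomials. For a $\mathbb Q$-subspace $W$ with $J_0\subseteq W\subseteq J$, let $\mathbb T_W\supseteq K$ be the ring of transseries whose monomials all lie in $\exp W$.

A non-zero $y\in\mathbb T_W$ has the form $ce^\gamma(1+\delta)$, where $c\in\mathbb R$, $\gamma\in W$, and $\delta\in\mathbb T_W$ is infinitesimal. The Taylor series show that $1/y\in\mathbb T_W$. If $y>0$, they also show that $\sqrt y\in\mathbb T_W$, and that

$$\log y=\gamma+\log c+\log(1+\delta)\in\mathbb T_W,$$

since $\gamma\in K$. Finally, a moderate $y\in\mathbb T_W$ is the sum of $\gamma(y)$, a real number and an infinitesimal element of $\mathbb T_W$. Hence $e^y\in\mathbb T_{W+\mathbb Q\gamma(y)}$.

*Step 2 – Counting Exponentials.*
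Write $z(v)=r_v\omega_v$, and put $r_0=\min_vr_v-\operatorname{diam}(V,\rho)-1$. Define

$$W_0=J_0+\mathbb Q\gamma(\tau r_0)+\sum_{i=1}^k\mathbb Q\gamma(\tau|b_i|),\qquad W_v=W_0+\sum_{i=1}^k\mathbb Q\gamma(\tau|x_i(v)|).$$

By (3), the $i$-th hyperbolic bias uses field operations, square roots, logarithms, and only the two exponentials $e^{\tau|b_i|}$ and $e^{\tau|x_i(v)|}$. By Step 1 and induction, all coordinates of $z(v)$ and $\omega_v$ lie in $\mathbb T_{W_v}$.

The map $\gamma\mapsto\operatorname{st}(\gamma/\tau)$ is $\mathbb Q$-linear on $F=\{\gamma\in J:\gamma/\tau\text{ is finite}\}$, and its kernel is $J_0$. Let $\Lambda_0$ and $\Lambda_v$ be the images of $W_0\cap F$ and $W_v\cap F$. They satisfy assertion 1.

*Step 3 – The Limiting Tree.*
Add a point $o$ to $V$, with $\rho(o,v)=\operatorname{st}(r_v-r_0)$. This gives a metric, by the choice of $r_0$ and the inequality $|r_u-r_v|\le d_\kappa(z(u),z(v))$. Let $a_{uv}$ be the quantity $a$ in (2) for $z(u)$ and $z(v)$. Then

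$$(u|v)=\operatorname{st}\big(\min\{r_u,r_v,a_{uv}\}-r_0\big).\tag{7}$$

The Euclidean triangle inequality gives $a_{uv}\ge\min\{a_{uw},a_{wv}\}-\tau^{-1}\log2$. So (F3) applies and provides $Y$.

*Step 4 – Branching Depths.*
Let $\mu$ split $U$ and $U'$, and take $u\in U$ and $v\in U'$. Then $\rho(o,\mu)=(u|v)$, which is strictly less than both $\rho(o,u)$ and $\rho(o,v)$. The minimum in (7) is therefore $a_{uv}$. In particular, $\omega_u\ne\omega_v$.

Let $e^{-\gamma}$ be the leading monomial of $|\omega_u-\omega_v|$. It is the leading monomial of some coordinate of $\omega_u-\omega_v$, so it occurs in $\omega_u$ or in $\omega_v$. Thus $\gamma\in W_u\cup W_v$. Both $\tau a_{uv}-\gamma$ and $\tau r_0-\gamma(\tau r_0)$ are finite. Consequently,

$$\rho(o,\mu)=\operatorname{st}\frac{\gamma-\gamma(\tau r_0)}{\tau}\in\Lambda_u\cup\Lambda_v.$$

If $\rho(o,\mu)\notin\Lambda_u$ for some $u\in U$, it follows that $\rho(o,\mu)\in\Lambda_v$ for every $v\in U'$. This is assertion 2. ∎

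**Proof of Lemma 5.2.**

**Overview:** *We encode the depth of a node in the length of its output, and its light edges in the slope. We compute this encoding first in a way that tolerates perturbations, and then serially.*

Let $t(v)$ be the distance from the root to $v$, and put $H=\max_vt(v)$. For a light edge $e$, let $t(e)$ be the depth of its upper endpoint. Let its *level* $j(e)\in\{1,\dots,\ell\}$ be its position among the light edges on the path from the root. Assign distinct positive integers $c_e$ to the light edges. Implied constants below do not depend on $\tau$ or on the perturbation.

*Step 1 – A Sufficient Condition.*
Fix $A>0$. Suppose that each $z(v)\in\mathbb R^2$ has positive first coordinate, length $A+t(v)+O(\delta)$, and slope

$$\varphi(v)=\sum_{e\text{ light, above }v}\nu_e+O\big(e^{-\tau(A+H+1)}\big).\tag{8}$$

Suppose also that $\nu_e\asymp e^{-\tau(A+t(e))}$, and that $|\nu_e-\nu_{e'}|\asymp\nu_e$ for distinct light edges with the same upper endpoint.

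Let $w$ be the lowest common ancestor of $u\ne v$. The terms above $w$ cancel, so $|\varphi(u)-\varphi(v)|=O(e^{-\tau(A+t(w))})$. If $w\notin\{u,v\}$, then at least one of the two edges from $w$ towards $u$ and $v$ is light. These edges contribute a term of exactly this order, and all deeper edges contribute a smaller order.

In both cases, $\min\{r_u,r_v,a_{uv}\}=A+t(w)+O(\delta+1/\tau)$. By (2),

$$d_\kappa(z(u),z(v))=t(u)+t(v)-2t(w)+O(\delta+1/\tau)=d_{\mathcal T}(u,v)+O(\delta+1/\tau).$$

*Step 2 – The Stable Network.*
Number the nodes in depth-first order by $\iota(v)\in\{1,\dots,N\}$. The nodes below an edge $e$ form an interval $[l_e,l'_e]$. Project $V$ injectively to the positive half-line and interpolate. With $O(n+N)$ weights, this gives two neurons with values $\iota(v)$ and $p(v)=H+6+3t(v)$.

Put $B=2H+3$, $b=H+2$ and $A=H+3$. For light edges $e$ and for $1\le j\le\ell$, the network computes

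$$
\begin{aligned}
g_e&=8\operatorname{ReLU}(l_e-\tfrac12-\iota)+8\operatorname{ReLU}(\iota-l'_e-\tfrac12),\\
s_j&=H+1-\tfrac12\textstyle\sum_{j(e)=j}t(e)\operatorname{ReLU}(1-g_e),\\
(R,\xi)&=(B,0)\oplus(0,p),\\
y_j&=\text{the second coordinate of }(-b,0)\oplus(s_j,\xi),\\
z&=\tfrac13\Big(R,\ \textstyle\sum_e\operatorname{ReLU}\big(c_ey_{j(e)}-g_e\big)\Big).
\end{aligned}
$$

It has $\ell+1$ hyperbolic biases, $O(1)$ layers and $O(n+N)$ non-zero coefficients. We now perturb each non-zero coefficient by at most $c/\tau$, where $c\le1$ is chosen below.

If $v$ is below $e$, both ReLUs in $g_e$ still vanish exactly. Otherwise $g_e\ge3$. A node lies below at most one light edge of each level. Hence $s_{j(e)}$ takes *exactly the same value* at all nodes below $e$. This value is $H+1-t(e)/2+O(c/\tau)$.

*Step 3 – The Slopes of the Stable Network.*
By (3), $S(R,\xi)=(\cosh\tau p\,\sinh\tau B,\ \sinh\tau p)$. Therefore

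$$R=3\big(A+t(v)\big)+O(1/\tau),\qquad \xi=R\,\frac{\tanh\tau p}{\sinh\tau B}=R\,\frac{1+O(e^{-\tau(H+1)})}{\sinh\tau B}.$$

Again by (3), $y_j=\xi\psi(r)/\psi(r')$, where $r=|(s_j,\xi)|$ and $r'=d_\kappa((b,0),(s_j,\xi))$. The perturbed coefficient of $\xi$ only introduces a factor $1+O(c/\tau)$ that does not depend on $v$. We suppress this factor.

In the ball of radius $r$, hyperbolic lengths are at most $e^{\tau r}$ times Euclidean lengths. So $|r-s_j|$ and $|r'-(b-s_j)|$ are both at most $\xi e^{\tau r}=O(e^{-\tau(H+2)})$. Since $0\le(\log\psi)'\le\tau$, we obtain

$$\frac{y_j}{R}=\frac{\psi(s_j)}{\psi(b-s_j)\sinh\tau B}\Big(1+O(e^{-\tau(H+1)})\Big).\tag{9}$$

At every node, $y_j$ is positive and $O(e^{-\tau A})$. The output therefore retains exactly the terms of the light edges above $v$.

For $j=j(e)$, the main factor in (9) is the same at all nodes below $e$. Its order is $e^{\tau(2s_j-b-B)}\asymp e^{-\tau(A+t(e))}$. Multiply it by the perturbed coefficients on the way to the output, and call the resulting contribution to the slope $\nu_e$. Then (8) holds.

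Without perturbation, $\nu_e/\nu_{e'}=c_e/c_{e'}\ne1$ for light edges with the same upper endpoint. The perturbation changes each $\nu_e$ by a factor $1+O(c)$. For small $c$, Step 1 therefore applies with $\delta=1/\tau$. This proves the distance estimate in part 1. Taking $\tau$ to be a large multiple of $1/\varepsilon$ and $M=\max\{\|\theta\|_\infty,\tau/c\}$ gives the bound on the precision.

*Step 4 – The Serial Network.*
Suppose that the states of different nodes converge to different points as $\tau\to\infty$. A continuous piecewise affine map can be prescribed to be any affine map near each of these points, and every such map is a ReLU MLP (Arora et al., 2018). So, for large $\tau$, an MLP can apply a separately chosen affine map to each node. We keep the limits distinct at every stage, and describe only these affine maps.

Let $e_1',\dots,e_m'$ be the light edges above $v$, from the top down. Put $c_j=c_{e_j'}$ and $\Delta_j=t(e_j')-t(e_{j-1}')$, with the convention $t(e_0')=-1$. For $m<j\le\ell$, put $c_j=\Delta_j=0$. Horner's recursion

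$$\varphi_{\ell+1}=0,\qquad\varphi_j=e^{-\tau\Delta_j}(c_j+\varphi_{j+1})$$

produces $\varphi_1=\sum_{j\le m}c_je^{-\tau(1+t(e_j'))}$. This is the sum in (8) with $A=1$.

The first translation computes $(B,0)\oplus(0,p(v))$, where now $B$ is a large constant and the $p(v)>0$ are distinct. Its first coordinate tends to $B+p(v)$. Its second coordinate is some $\xi\asymp e^{-\tau B}$. We maintain a pair $(\xi_1,\xi_2)$, which is initially $(\xi,0)$.

Now put $b=4H+8$, and let $s\in[H+2,b-H-2]$. By (3), the first and second derivatives of $x\mapsto(-b,0)\oplus x$ on the ball of radius $b$ are $O(e^{C\tau})$, with $C$ depending only on $H$. Taylor's theorem gives

$$(-b,0)\oplus(s+\xi_1,\xi_2)=\Big(s-b+\xi_1,\ \frac{\psi(s)}{\psi(b-s)}\,\xi_2\Big)+O\big(e^{C\tau}(\xi_1^2+\xi_2^2)\big),$$

where

$$\frac{\psi(s)}{\psi(b-s)}=\frac{b-s}{s}\,e^{\tau(2s-b)}\big(1+O(e^{-2\tau(H+2)})\big).$$

The next affine map removes the shift $s-b$ and the factor $(b-s)/s$.

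For $j=\ell,\dots,1$, first add $c_j\xi_1$ to $\xi_2$. Then apply the operation above twice, with values $s(v)$ and $s'(v)$ that satisfy $s(v)+s'(v)=b-\Delta_j/2$. Both can be chosen injective in $v$, which keeps the limits distinct. This performs one step of Horner's recursion on $\xi_2/\xi_1$.

The accumulated Taylor error is $O(e^{C'\tau}\xi^2)$, with $C'$ independent of $B$. For large $B$, after $2\ell$ such translations we have

$$\xi_1\asymp e^{-\tau B},\qquad\xi_2/\xi_1=\varphi_1+O(e^{-\tau(H+2)}).$$

The last translation computes $(-B,0,0)\oplus(B+p(v),\xi_1,\xi_2)$. By (2), its output has norm $p(v)+O(1/\tau)$, so the limits are again distinct. By (3), its last two coordinates equal $(\xi_1,\xi_2)$ times a positive scalar of order $e^{\tau B}$. By (F1) they converge, and the limit is non-zero.

A final linear map rescales these two coordinates to have limiting length $1+t(v)$. Step 1 now applies with $\delta=o(1)$. We have used $2\ell+2$ translations, which proves part 2. ∎

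## 6. Conclusion

The weights of an HNN, and not only its size, can be made independent of the fidelity with which it represents a latent tree. For a generic tree this takes $h(\mathcal T)$ hyperbolic biases, up to an additive $O(\log h(\mathcal T))$. Additional Euclidean width or depth cannot replace them. The architecture of Kratsios et al. (2023) has $k=0$, so on generic trees of binary height at least four its weights must absorb an exponential dependence on the fidelity.

Some questions remain open. We have not closed the additive logarithmic gap in Corollary 4.4, or the gap between the bases $2$ and $3$ in Table 1. The constants in Theorem 4.1 are not effective. That theorem uses generic edge lengths and absolute weight errors, so it does not cover unit edge lengths or floating-point weights with unbounded exponents. Finally, we proved tolerance to perturbations only for the construction with skip connections, and we do not know whether a serial network can have it.
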